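# The Price of a Fixed Reference: Near-Tight Complexity of Annealed Advantage Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

$A^\star$-PO trains a language model by on-policy gradient steps on a regression loss anchored at a fixed reference policy. Its theory suggests that no exploration is needed once the reference finds a best response with probability at least $1/C$. That theory requires either a non-convex online oracle or a well-conditioned Fisher matrix. We determine what plain gradient steps achieve without these requirements when the KL coefficient is annealed to its target value $\beta$. For realizable log-linear policies, annealing with one rollout per step converges in $(1/\beta)^{O(\ln C)}$ times polynomially many steps. The guarantee is dimension-free and holds for the last iterate. It extends to smooth policy classes whose approximation error is small on their own samples. For binary rewards the bound is polynomial in all parameters. For graded rewards we prove that the quasi-polynomial cost is necessary. On a single instance, every annealing schedule needs $(1/\beta)^{\Omega(\ln C/\ln\ln C)}$ steps, even with exact gradients and adaptive tuning.

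## 1 Introduction

Reinforcement learning (RL) for reasoning models usually consists of on-policy gradient steps with a KL penalty to a reference policy $\pi_{\rm ref}$. Brantley et al. (2025) give a particularly simple version, $A^\star$-PO, which regresses $\beta\ln(\pi/\pi_{\rm ref})$ onto the optimal advantage. It has no critic, no exploration bonus and no moving trust region. They argue that this suffices whenever $\pi_{\rm ref}$ solves each prompt with probability at least $v_{\rm ref}>0$.

Their two theorems do not establish this for the update that is run. The first assumes a no-regret oracle for a non-convex loss. The second treats gradient descent on log-linear policies, but its bound grows with the inverse of the smallest Fisher eigenvalue. With binary rewards, that eigenvalue is at most $4e^{-1/\beta}/v_{\rm ref}$ at the optimum.

The obstacle is real. Progress on one prompt can suppress the correct response to another, which then stops being sampled. The natural remedy that keeps the reference fixed is to start with a large KL coefficient and lower it slowly. We therefore ask: ***how many on-policy gradient steps does a fixed reference require under the best annealing schedule?***

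We answer this up to a factor $\ln\ln C$ in the exponent, where $C=1/v_{\rm ref}$. For realizable log-linear policies, the number of steps is as follows.

| Schedule | Binary rewards | Rewards in $[0,1]$ |
|---|---|---|
| Constant | $e^{\Omega(1/\beta)}$ (Proposition 1) | $e^{\Omega(1/\beta)}$ |
| Linear in $1/\beta$ | polynomial (Corollary 1) | $(1/\beta)^{O(\ln C)}\cdot$ polynomial (Corollary 1) |
| Any monotone schedule | | $(1/\beta)^{\Omega(\ln C/\ln\ln C)}$ (Theorem 2) |

**With binary rewards, annealing makes the claim of Brantley et al. true for plain gradient steps. With graded rewards, no annealing schedule does.**

Both bounds come from one mechanism. Cooling amplifies the error on responses that the policy has stopped sampling, by up to $C^{O(1)}$ each time the temperature is halved. Gradient descent does not increase the total error, but it can move the error to other prompts, where it is amplified again. Binary rewards allow only one large amplification. Graded rewards allow one at every reward scale, and we construct an instance that forces such a sequence.

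## 2 Preliminary

Prompts $x$ are drawn from $\rho$. Responses $y$ lie in a finite set on which all policies are positive, and rewards $r(x,y)$ lie in $[0,1]$. For an inverse temperature $\lambda\ge0$, define
$$
\pi^\star_\lambda(y|x)\propto\pi_{\rm ref}(y|x)e^{\lambda r(x,y)},\qquad 
\mathcal L(\theta,\lambda)=\mathbb E_{x}\,\mathsf{KL}\big(\pi_\theta(\cdot|x)\,\|\,\pi^\star_\lambda(\cdot|x)\big).
$$
Fix a target $\beta\in(0,1]$, and write $\Lambda=1/\beta$ and $\pi^\star=\pi^\star_\Lambda$. Then $\beta\mathcal L(\theta,\Lambda)$ is the suboptimality of $\pi_\theta$ in the KL-regularized objective. By Pinsker's inequality,
$$
\mathbb E_{\pi^\star}r-\mathbb E_{\pi_\theta}r\le\sqrt{\mathcal L(\theta,\Lambda)/2}. \tag{1}
$$
The notation $\lesssim$ hides absolute constants only.

**Assumption 1 (coverage).** For every $x$, $\pi_{\rm ref}(\arg\max_y r(x,y)\mid x)\ge1/C$.

For binary rewards, this is implied by the assumption of Brantley et al. with $v_{\rm ref}=1/C$.

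A *realizable log-linear instance* has
$$
\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)e^{\langle\theta,\phi(x,y)\rangle},\qquad \|\phi\|\le1,\qquad r(x,y)=\langle w,\phi(x,y)\rangle+r_0(x),
$$
where $\|w\|\le W$ and $W\ge1$. The condition on $r$ is equivalent to $\pi^\star$ lying in the class.

## 3 Algorithm

We run $A^\star$-PO with a varying temperature and an unchanged reference.

> **Algorithm 1: Annealed advantage regression**
>
> **Input:** a schedule $0\le\lambda_0\le\dots\le\lambda_{T-1}\le\Lambda$, step sizes $\eta_t$, and $\theta_0$ with $\pi_{\theta_0}=\pi_{\rm ref}$.
>
> For $t=0,\dots,T-1$:
> 1. Choose a baseline $b_t:\mathcal X\to[0,1]$. Draw $x\sim\rho$ and $y\sim\pi_{\theta_t}(\cdot|x)$.
> 2. Set $g_t=\Big(\ln\frac{\pi_{\theta_t}(y|x)}{\pi_{\rm ref}(y|x)}-\lambda_t\big(r(x,y)-b_t(x)\big)\Big)\nabla\ln\pi_{\theta_t}(y|x)$.
> 3. Update $\theta_{t+1}=\theta_t-\eta_tg_t$.

If $b_t$ is the offline estimate $\widehat V^\star$ at temperature $1/\lambda_t$, then $g_t$ is $\lambda_t^2/2$ times the gradient of the $A^\star$-PO loss. Scores have mean zero, so every baseline gives
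$$
\mathbb E[g_t\mid\text{past}]=\nabla_\theta\mathcal L(\theta_t,\lambda_t). \tag{2}
$$
The *exact-gradient version* replaces $g_t$ by (2). It is the large-batch limit of $A^\star$-PO and of KL-regularized REINFORCE. Our upper bounds hold for both versions, and our lower bounds are for the exact-gradient version.

## 4 Theory

### 4.1 What annealing achieves

We first treat general parametrizations. Both assumptions below concern only the parameters that the algorithm visits.

**Assumption 2 (smoothness).** On the segment $[\theta_t,\theta_{t+1}]$, we have $\|\nabla\ln\pi_\theta\|\le G$, $\|\nabla^2\ln\pi_\theta\|\le G^2$ and $|\ln(\pi_\theta/\pi_{\rm ref})|\le U_t$, where $\mathbb EU_t^3\le U^3$.

**Assumption 3 (on-policy compatibility).** For both $f=r$ and $f=\ln(\pi_{\theta_t}/\pi^\star_{\lambda_t})$, some vector $v_f$ with $\|v_f\|\le B_t$ satisfies
$$
\mathbb E_{x,\,y\sim\pi_{\theta_t}}\Big(f(x,y)-\mathbb E_{y'\sim\pi_{\theta_t}}f(x,y')-\langle v_f,\nabla\ln\pi_{\theta_t}(y|x)\rangle\Big)^2\le\varepsilon_{\rm apx},
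$$
where $\mathbb EB_t^2\le B^2$.

This is compatible function approximation (Sutton et al., 1999), measured under the current policy only. It says nothing about responses that the policy has stopped producing.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T\ge6/\beta^2$. Run Algorithm 1 with $\lambda_t=(t+1)/(\beta T)$ and $\eta_t=T^{-2/3}/16$. Then*
$$
\mathbb E\,\mathcal L(\theta_T,\Lambda)\lesssim A\left(\frac{B^2/\beta^2+G^4(U+1/\beta)^3}{T^{1/3}}+\frac{\varepsilon_{\rm apx}}{\beta}\right),
$$
*where*
$$
A=\begin{cases}4C/\beta&\text{for binary rewards},\\ (e/\beta)^{2+2\ln C}&\text{for rewards in }[0,1].\end{cases}
$$

The theorem has two features that earlier analyses of this update lack.

- **No Fisher lower bound.** The Fisher matrix may be singular, and the dimension does not appear.
- **No coverage assumption on the iterates.** Only $\pi_{\rm ref}$ is assumed to cover good responses. No error is measured under $\pi^\star$, and no base-model samples are mixed into the updates.

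**Case study: log-linear policies.** Here Assumptions 2 and 3 follow from realizability.

**Corollary 1.** *On a realizable log-linear instance satisfying Assumption 1, the algorithm of Theorem 1 achieves*
$$
\mathbb E\,\mathcal L(\theta_T,\Lambda)\lesssim \frac{A\,W^3}{\beta^4\,T^{1/3}}.
$$

By (1), reward gap $\varepsilon$ is reached in $\mathrm{poly}(1/v_{\rm ref},W,1/\beta,1/\varepsilon)$ steps for binary rewards. For graded rewards it is reached in $(e/\beta)^{O(1+\ln C)}\,\mathrm{poly}(W,1/\varepsilon)$ steps. Proofs are in Appendices A and B.

### 4.2 What no schedule achieves

Some annealing is needed even for binary rewards. The following example is a simple case of a known interference phenomenon (see Section 5).

**Proposition 1.** *There is a realizable log-linear instance with binary rewards, two prompts, $C=2$ and $W\le9$, with the following property. With exact gradients, $\lambda_t\equiv1/\beta$ and any $\eta_t\le1$, a prompt of probability $10^{-3}$ has success rate at most $1/2$ for all $T\le e^{1/(2\beta)}$.*

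Our main result shows that the factor $(1/\beta)^{O(\ln C)}$ is essentially unavoidable.

**Theorem 2.** *Let $C$ exceed an absolute constant, and let $C^{-1/200}\le\beta\le(\ln C)^{-22}$. There is a realizable log-linear instance satisfying Assumption 1, with $W\le C$, at most $2\ln C$ prompts and parameters, and two responses per prompt, with the following property.*

*Run the exact-gradient version of Algorithm 1 with any nondecreasing schedule $\lambda_t\le1/\beta$, any step sizes $0\le\eta_t\le1$, and*
$$
T\le(1/\beta)^{\frac{\ln C}{50\ln\ln C}}.
$$
*Then*
$$
\mathbb E_{\pi^\star}r-\mathbb E_{\pi_{\theta_T}}r\ge\beta .
$$
*Moreover, on one prompt of probability at least $0.99$, the policy $\pi^\star$ gives the best response with probability $1-1/C$, while $\pi_{\theta_T}$ gives it with probability at most $10/C$.*

Taking $C=\beta^{-200}$ rules out every bound that is polynomial in $(C,W,1/\beta,1/\varepsilon)$. For accuracy $\varepsilon=\beta/2$, Corollary 1 and Theorem 2 agree up to the factor $\ln\ln C$ in the exponent.

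- **Tuning does not help.** The instance does not depend on the schedule or the step sizes. They may be chosen adaptively, with full knowledge of the instance.
- **Rare prompts cause the failure.** If the main prompt were trained alone, it would reach success rate $1/2$ in $O(C^2)$ steps.
- **The bound on step sizes is a normalization.** Shrinking the features allows steps up to any $\eta_{\max}\ge1$ and multiplies $W$ by $\sqrt{\eta_{\max}}$.

**Idea of the construction.** The instance is a chain of prompts. Each is about $\sqrt C$ times more frequent than its predecessor and has a smaller reward gap, so it becomes important at a lower temperature. Each best response starts with probability $1/C$.

To learn prompt $j+1$ gradually, the schedule must pause for a long time at the matching temperature. During that pause, an auxiliary prompt raises the probability of the best response to prompt $j$. Prompt $j$ has not been learned, so it now produces a large gradient. This gradient suppresses the still-rare best response to prompt $j+1$. Thus prompt $j+1$ can be learned gradually only if prompt $j$ was, and the first prompt is too rare to be learned at all. The proof is in Appendix D.

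## 5 Related Work

**Policy optimization for post-training.** The closest work is by Huang et al. (2026), who study coverage collapse for softmax linear policies and analyze resets of the reference as a remedy. We do not claim collapse itself as new. Interference between contexts was described by Schaul et al. (2019), and was studied for prompts by Barakat et al. (2026). Mousavi-Hosseini and Erdogdu (2026) prove optimal rates for policy gradient variants with binary rewards, a unique correct response and a margin. Their rates depend on the coverage of the behavior policy throughout training, which they secure by sampling from the base model. To our knowledge, neither the quasi-polynomial guarantee nor a superpolynomial lower bound against all annealing schedules under polynomial coverage was known. Identity (2) is standard in variational inference (Richter et al., 2020).

**Global convergence of policy gradient.** General analyses assume a small approximation error under the optimal policy, often together with Fisher non-degeneracy (Agarwal et al., 2021; Yuan et al., 2022). Naskar et al. (2026) show how restrictive this pair of assumptions is, and avoid it by sampling from a separate exploratory policy. For log-linear policies, Lin et al. (2025) show that unregularized policy gradient can fail despite realizability. Chen et al. (2026) prove linear convergence of the entropy-regularized gradient flow.

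**Annealing and lower bounds.** Continuation in the temperature is an old idea. It has been analyzed for tabular policy gradient (Mei et al., 2020; Lu et al., 2024) and for soft fitted Q-iteration (van der Laan and Kallus, 2025). Li et al. (2023) obtain exponential lower bounds for tabular policy gradient from a chain of states whose delays compound over a long horizon. Our construction is also a chain, but it has horizon one and compounds over temperatures.

## 6 Conclusion

With a fixed reference, the worst-case cost of annealed on-policy gradient descent is polynomial for binary rewards and quasi-polynomial for graded rewards. The lower bound concerns exact gradients and monotone schedules that do not cool below the target temperature. Reheating, stochastic gradients and preconditioned updates are outside its scope. We have not optimized the polynomial factors in the upper bound, and the factor $\ln\ln C$ between the exponents remains open.

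## A Proof of Theorem 1

The proof has three steps. We bound the growth of $\mathcal L$ under cooling, control the extra terms by the gradient norm, and pay for them with the descent step.

**Step 1: growth under cooling.** Define
$$
\kappa(\lambda)=\begin{cases}\ell'(\lambda)/\ell(\lambda),\quad \ell(\lambda)=\ln(1+e^\lambda/C),&\text{for binary rewards},\\ 2\min\{1,(1+\ln C)/\lambda\}&\text{for rewards in }[0,1].\end{cases}
$$
In the binary case $\kappa=(1-e^{-\ell})/\ell\le1$. In both cases $\kappa$ is nonincreasing and at most $2$, and
$$
\exp\int_0^\Lambda\kappa(\lambda)\,d\lambda\le A. \tag{3}
$$
For binary rewards, the left side of (3) is $\ell(\Lambda)/\ell(0)\le2C(1+\Lambda)$. In the other case, the integral is at most $2(1+\ln C)(1+\ln\Lambda)$.

**Lemma 1.** *Fix a prompt and a policy $\pi$. Let $u=\ln(\pi/\pi^\star_\lambda)$ and $k=\mathbb E_\pi u$. Then*
$$
\mathbb E_{\pi^\star_\lambda}r-\mathbb E_\pi r+\mathrm{Cov}_\pi(u,r)\le\kappa(\lambda)\,k+\tfrac14\mathrm{Var}_\pi(u).
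$$

The proof is in Appendix A.1. Put $\delta=\Lambda/T$, $\lambda_{-1}=0$ and $\kappa_t=\kappa(\lambda_t)$. At $(\theta_t,\lambda_t)$, let
$$
c_t=\mathbb E_x\mathrm{Cov}(u,r),\qquad \nu_t=\mathbb E_x\mathrm{Var}(u).
$$
The function $\mathcal L(\theta,\cdot)$ is convex, with derivative $\mathbb E_{\pi_\lambda^\star}r-\mathbb E_{\pi_\theta}r$. Lemma 1 therefore gives
$$
(1-\delta\kappa_t)\,\mathcal L(\theta_t,\lambda_t)\le\mathcal L(\theta_t,\lambda_{t-1})+\delta\,(\nu_t/4-c_t). \tag{4}
$$

**Step 2: compatibility.** Let $\nabla_t=\nabla_\theta\mathcal L(\theta_t,\lambda_t)=\mathbb E[(u-k)\nabla\ln\pi_{\theta_t}]$. Multiply each approximation in Assumption 3 by $u-k$ and take expectations. Cauchy–Schwarz and AM–GM give
$$
\nu_t\le B_t\|\nabla_t\|+\frac{\nu_t+\varepsilon_{\rm apx}}2,\qquad -c_t\le B_t\|\nabla_t\|+\frac{\nu_t}4+\varepsilon_{\rm apx}.
$$
Hence
$$
\nu_t/4-c_t\le2B_t\|\nabla_t\|+2\varepsilon_{\rm apx}. \tag{5}
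$$

**Step 3: descent.** Differentiating twice,
$$
\nabla^2_\theta\mathcal L=\mathbb E\big[(1+u)\nabla\ln\pi\,\nabla\ln\pi^\top+u\,\nabla^2\ln\pi\big].
$$
On $[\theta_t,\theta_{t+1}]$ we have $|u|\le U_t+\Lambda$, so this matrix has norm at most $3G^2(U_t+\Lambda)$. Also $\|g_t\|\le G(U_t+\Lambda)$. Taylor's theorem and (2) give
$$
\mathbb E\mathcal L(\theta_{t+1},\lambda_t)\le\mathbb E\mathcal L(\theta_t,\lambda_t)-\eta\,\mathbb E\|\nabla_t\|^2+\eta^2\Sigma,\qquad \Sigma=\tfrac32G^4(U+\Lambda)^3. \tag{6}
$$
Let $\mathcal E_t=\mathbb E\mathcal L(\theta_t,\lambda_{t-1})$, so that $\mathcal E_0=0$. We have $\delta\kappa_t\le1/2$ and $4\delta B_t\|\nabla_t\|-\eta\|\nabla_t\|^2\le4\delta^2B_t^2/\eta$. Combining (4)–(6),
$$
\mathcal E_{t+1}\le\frac{\mathcal E_t}{1-\delta\kappa_t}+\frac{4\delta^2B^2}{\eta}+4\delta\varepsilon_{\rm apx}+\eta^2\Sigma .
$$
Since $-\ln(1-s)\le s+s^2$ on $[0,1/2]$ and $\kappa$ is nonincreasing, (3) gives
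$$
\prod_t(1-\delta\kappa_t)^{-1}\le Ae^{4\Lambda^2/T}\le2A.
$$
Therefore
$$
\mathcal E_T\le2A\left(\frac{4\Lambda^2B^2}{\eta T}+4\Lambda\varepsilon_{\rm apx}+\eta^2T\Sigma\right).
$$
Substituting $\eta=T^{-2/3}/16$ proves the theorem. ∎

### A.1 Proof of Lemma 1

**Rewards in $[0,1]$.** Let $s=\max_y r-r\in[0,1]$, $\xi=u-k$ and $a=1-e^{-k}\le\min\{1,k\}$. The left side of the lemma equals $\mathbb E_\pi[s(1-e^{-u}-\xi)]$. Since $e^{-u}\ge e^{-k}(1-\xi)$ and $s\ge0$, it is at most
$$
a\,\mathbb E_\pi[s(1-\xi)]\le2a\,\mathbb E_\pi s+\tfrac14\mathrm{Var}_\pi(u).
$$
Here we used $-as\xi\le a^2s^2+\xi^2/4\le as+\xi^2/4$.

Clearly $a\,\mathbb E_\pi s\le k$. The variational formula for KL and Assumption 1 also give
$$
\lambda\,\mathbb E_\pi s\le k+\ln\mathbb E_{\pi_\lambda^\star}e^{\lambda s}=k-\ln\mathbb E_{\pi_{\rm ref}}e^{-\lambda s}\le k+\ln C.
$$
Thus $a\,\mathbb E_\pi s\le(1+\ln C)k/\lambda$, which proves the claim.

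**Binary rewards.** If $r$ is constant on the prompt, the left side is zero. Otherwise let $p$ and $q$ be the success probabilities of $\pi$ and $\pi^\star_\lambda$. Write $\bar p=1-p$, $\bar q=1-q$ and
$$
d=\mathbb E_\pi[u\mid r=1]-\mathbb E_\pi[u\mid r=0].
$$
Then $c:=\mathrm{Cov}_\pi(u,r)=p\bar pd$ and $\mathrm{Var}_\pi(u)\ge p\bar pd^2$. The log-sum inequality gives
$$
k=\mathbb E_\pi[u\mid r=0]+pd\ge\ln(\bar p/\bar q)+pd. \tag{7}
$$
Assumption 1 gives $\ln(1/\bar q)\ge\ell(\lambda)$. Since $(1-e^{-\ell})/\ell$ is decreasing in $\ell$, it follows that $\kappa\ln(1/\bar q)\ge q$.

If $\bar p\le\kappa$, multiply (7) by $\bar p$ and use $\bar p\ln(\bar p/\bar q)\ge\bar p-\bar q$. This gives $q-p+c\le\bar pk\le\kappa k$.

If $\bar p>\kappa$, multiply (7) by $\kappa$ and use $\ln\bar p\ge-p/\bar p$. This gives $\kappa k\ge q-\kappa p/\bar p+\kappa pd$. With $\tau=\bar p-\kappa\in(0,1]$,
$$
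q-p+c-\kappa k\le p\Big(\tau d-\frac{\tau}{\bar p}\Big)\le p\Big(\frac{\tau^2-\tau}{\bar p}+\frac{\bar pd^2}4\Big)\le\tfrac14\mathrm{Var}_\pi(u).\qquad∎
$$

## B Proof of Corollary 1

Here $\theta_0=0$ and $\nabla\ln\pi_\theta=\phi-\mathbb E_{\pi_\theta}\phi$, so we may take $G=2$. Also $|\ln(\pi_\theta/\pi_{\rm ref})|\le2\|\theta\|$.

Put $e_t=\theta_t-\lambda_tw$, with $\lambda_T=\Lambda$. Assumption 3 holds with $\varepsilon_{\rm apx}=0$, using the vectors $w$ and $e_t$. In particular $\langle\nabla_t,e_t\rangle=\nu_t\ge0$. It remains to bound the moments of $e_t$.

Let $X_t=\|e_t\|^2+\Lambda^2W^2$ and $X_t'=\|e_t-\eta g_t\|^2+\Lambda^2W^2$. We have
$$
\|g_t\|\le4\|e_t\|+6\Lambda W\le8\sqrt{X_t}.
$$
Hence $\mathbb E[X_t'-X_t\mid\text{past}]\le64\eta^2X_t$ and $|X_t'-X_t|\le24\eta X_t$. It follows that
$$
\mathbb E X_t'^2\le(1+704\eta^2)\,\mathbb EX_t^2.
$$
Also $\sqrt{X_{t+1}}\le\sqrt{X_t'}+\delta W$. By Minkowski's inequality, $N_t=(\mathbb EX_t^2)^{1/4}$ satisfies
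$$
N_{t+1}\le(1+704\eta^2)^{1/4}N_t+\delta W.
$$
Since $N_0\le2\Lambda W$ and $176\eta^2T\le\ln2$, we get $N_t\le6\Lambda W$ for all $t\le T$. Thus Assumptions 2 and 3 hold with $B,U\lesssim\Lambda W$, and Theorem 1 gives the result. ∎

## C Proof of Proposition 1

In this appendix and the next, every prompt has responses $0$ and $1$. Response $0$ has zero feature and zero reward. Let response $1$ have feature $\psi$, logit $z$ under $\pi_\theta$, and logit $z^\star$ under $\pi^\star_\lambda$. With $\sigma$ the logistic function, the prompt's contribution to $-\nabla_\theta\mathcal L$ is
$$
\rho(x)\,\sigma'(z)(z^\star-z)\,\psi. \tag{8}
$$
We will use $e^{-|z|}/4\le\sigma'(z)\le e^{-|z|}$.

Take $\pi_{\rm ref}$ uniform, and give response $1$ reward $1$. Set
$$
\psi_1=(1,0)/5,\qquad \psi_2=(-3,3)/5,\qquad \rho(2)=10^{-3}.
$$
The vector $w=(5,20/3)$ realizes the rewards. Let $p_i=\eta_t\rho(i)\|\psi_i\|^2\sigma'(z_i)(\Lambda-z_i)$. One step adds $p_1-p_2/6$ to $z_1$ and adds $p_2-3p_1$ to $z_2$. By induction, $z_i\le\Lambda$ and $p_i\ge0$.

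Suppose $0\le z_1\le\Lambda/2$ and $z_2\le-2z_1$, as holds initially. Then
$$
\sigma'(z_1)(\Lambda-z_1)\ge\Lambda e^{-z_1}/8,\qquad \sigma'(z_2)(\Lambda-z_2)\le2\Lambda e^{-z_1}.
$$
So $p_2\le(288/999)p_1$. Hence $z_1$ does not decrease and $z_2+2z_1$ does not increase. Therefore $z_2\le0$ until $z_1$ first exceeds $\Lambda/2$, and at that time $z_2<-\Lambda$.

While $z_2\le-\Lambda/2$, each step adds at most $(\Lambda/2)e^{-\Lambda/2}$ to $z_2$. So $z_2$ remains negative for at least $e^{\Lambda/2}$ further steps. ∎

## D Proof of Theorem 2

We define the instance, establish invariants, bound how far a response can be suppressed, and then rule out a first violation.

Let $n=C-1$ and $L=\ln n$, so that $L^{22}\le\Lambda\le n^{1/100}$. All estimates below hold once $n$ exceeds an absolute constant. Set
$$
D=L^2,\quad R=D^2,\quad \gamma=D^{-2},\quad Y=D^6,\quad K=D^{10},\quad \varepsilon_0=n^{-1/10},
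$$
$$
m=1+\Big\lfloor\frac{\ln(\Lambda/2L)}{\ln K}\Big\rfloor,\qquad \Delta_j=\frac{2LK^{m-j}}{\Lambda}\quad(1\le j\le m).
$$
Then $2\le m\le L$ and $\Delta_j\le1$. Each of $D,R,Y,K,R^{m-1}$ is at most $\Lambda$. Also $m\ge\ln\Lambda/(22\ln L)$, so the hypothesis on $T$ implies $T\le n^{m/2}$.

### Step 1: the instance

The parameter has coordinates $\vartheta_0,\dots,\vartheta_{m-1}$ and $\vartheta'_1,\dots,\vartheta'_{m-1}$, all initially zero. With $\alpha_j=n^{-1/2}R^{j-m+1}$, define
$$
a_j=\alpha_j\vartheta_j,\qquad c_j=n^{-1/8}\alpha_{j-1}\vartheta_j',\qquad a_m=c_m=0 .
$$
There are two kinds of prompts.

| Prompt | Logit of response 1 | Its reward | Probability |
|---|---|---|---|
| level $j$, $1\le j\le m$ | $z_j=-L+c_j+a_j/R-a_{j-1}$ | $\Delta_j$ | $\rho_j=\rho_m(R^2/\sqrt n)^{m-j}$ |
| clock $j$, $1\le j<m$ | $c_j/\Lambda$ | $\gamma\Delta_j/\Lambda$ | $n^{1/8}\Lambda^2\rho_j$ |

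The constant term of each logit specifies $\pi_{\rm ref}$, and the linear part specifies the feature. The number $\rho_m$ normalizes the probabilities, and $\rho_m\ge1-n^{-1/4}$. All features have norm at most $1$. Assumption 1 holds because $\sigma(-L)=1/C$.

For realizability, take $c_j=\gamma\Delta_j$ for $j<m$, and solve
$$
a_{j-1}=a_j/R+c_j-\Delta_j
$$
downward from $j=m$. This gives $|a_j|\le2$. The corresponding parameter $w$ has norm at most $2\sqrt{2m}\,n^{5/8}R^{m-1}\le C$. A similar triangular system shows that $\pi_{\rm ref}$ is itself log-linear in these features, with parameter norm at most $C$.

Put
$$
h_j=\alpha_{j-1}^2\rho_j=\rho_mn^{-1-(m-j)/2},\qquad \bar h_j=n^{-1/8}h_j .
$$
Set $\lambda_T=\lambda_{T-1}$. At time $t$, define the lags and the pushes
$$
e_j=\lambda_t\Delta_j-L-z_j,\qquad \omega_j=\gamma\lambda_t\Delta_j-c_j,
$$
$$
p_j=\mu_je_j\ \text{ with }\ \mu_j=\eta_th_j\sigma'(z_j),\qquad q_j=\chi_j\omega_j\ \text{ with }\ \chi_j=\eta_t\bar h_j\sigma'(c_j/\Lambda).
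$$
We use the conventions $p_0=0$ and $\omega_m=q_m=0$. A superscript $+$ denotes the value at time $t+1$. By (8),
$$
a_j^+=a_j+Rp_j-p_{j+1}\quad(0\le j<m),\qquad c_j^+=c_j+n^{-1/4}p_j+q_j\quad(1\le j<m). \tag{9}
$$
Write $\tau(s,t)=\sum_{u=s}^{t-1}\eta_u\le n^{m/2}$.

Call level $j$ *ripe* at time $t$ if $\lambda_t\Delta_j\ge4D$. A ripe level stays ripe, and level $m$ is never ripe. Call level $j$ *active* if $|z_j|\le D$. The heart of the proof is the following claim.

**Claim.** *At every time $t\le T$, every unripe level $j$ has $a_{j-1}\ge-2$.*

The claim implies the theorem. It gives $z_m\le-L+2$ at time $T$, so the success rate on level $m$ is at most $10/C$. Under $\pi^\star$ that logit is $L$, and the success rate is $1-1/C$. The reward gap is therefore at least
$$
\rho_m\Delta_m(1-11/C)-n^{-1/4}\ge\Delta_m/2=L\beta\ge\beta.
$$

Suppose from now on that the claim fails, and let $t^*$ be the first time at which it does.

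### Step 2: invariants

**Lemma 2.** *At every time $t\le t^*$, and for all $j$:*

1. $e_j\ge2\max\{\omega_j,0\}$;
2. $0\le c_j\le\gamma\lambda_t\Delta_j+\varepsilon_0$;
3. $a_j\ge-4D$;
4. $a_j\le3$ *if $j\ge1$ and level $j$ was unripe at time $t-1$.*

*Proof.* All four statements hold at $t=0$, where every $a_j$ and $c_j$ is zero. We first record what they imply at the times when they hold.

**(F1)** We have $0\le p_j\le\eta_th_je^{-|z_j|}(\Lambda+|z_j|)\le\eta_th_j\Lambda$. Also $|\omega_j|\le\Lambda$ and $\eta_t\bar h_j/6\le\chi_j\le\eta_t\bar h_j$. Since $h_j\le1/n$, one step changes each of $a_j,c_j,z_j$ by at most $\varepsilon_0$. By (9),
$$
z_j^+-z_j\le(2+n^{-1/4})p_j+q_j. \tag{10}
$$

**(F2)** The sum of $Rp_j$ over all steps at which level $j$ is inactive is at most $2R\Lambda e^{-D}n^{m/2}\le\varepsilon_0$. Here we used $n^{m/2}\le e^{D/2}$.

**(F3)** If level $j$ is unripe, then $|z_j+L+a_{j-1}|\le1/4$, by items 2–4. If moreover $t<t^*$, then $z_j\le-L+3$. In that case $p_j\le100D\,\eta_th_j/n$, because $e^s(4D-s)\le100D$ for $s\le3$.

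Now assume the lemma up to a time $t<t^*$. We prove it at $t+1$.

*Item 1.* Drop the index $j$, and let $\iota=(\lambda_{t+1}-\lambda_t)\Delta_j\ge0$. By (9) and (10),
$$
e^+\ge(1-3\mu)e-\chi\omega+\iota,\qquad \omega^+\le(1-\chi)\omega+\gamma\iota .
$$
If $\omega\le0$, these give $e^+\ge\iota\ge2\max\{\omega^+,0\}$. This case includes $j=m$.

Suppose $\omega>0$. Then $e^+\ge0$, because $\omega\le e/2$. Equations (9) and (10) also give
$$
e^+-2\omega^+\ge e-2\omega-2\mu e+\chi\omega=(1-2\mu)(e-2\omega)+(\chi-4\mu)\omega .
$$
If $z\le-L+3$ or $z\ge D$, then $4\mu\le\chi$, so the last expression is nonnegative. Otherwise the level is ripe by (F3), and
$$
e\ge\lambda_t\Delta_j-2D\ge\lambda_t\Delta_j/2\ge4\omega.
$$
The middle expression is then at least $e/2-2\mu e\ge0$.

*Item 2.* For $j<m$,
$$
c_j^+=(1-\chi_j)c_j+\chi_j\gamma\lambda_t\Delta_j+n^{-1/4}p_j. \tag{11}
$$
By (F1), $0\le n^{-1/4}p_j\le6\chi_j\Lambda n^{-1/8}\le\chi_j\varepsilon_0$. Both bounds follow.

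*Item 3.* The coordinate $a_{j-1}$ decreases only through $p_j$. When level $j$ is active,
$$
a_{j-1}=-L+c_j+a_j/R-z_j\ge-3D.
$$
From the last active step onward, or from time $0$ if there is none, it loses at most $2\varepsilon_0$ by (F1) and (F2).

*Item 4.* Let level $j<m$ be unripe at time $t$, so that $a_j\le3$. If $a_j\le2$, then $a_j^+\le3$ by (F1).

Otherwise $a_j\in(2,3]$. Level $j+1$ is also unripe, so (F3) gives $z_{j+1}\in[-L-4,-L-1]$. Thus $e_{j+1}\ge1$, and
$$
p_{j+1}\ge\frac{\eta_th_{j+1}}{4e^4n}\ge\frac{100DR\,\eta_th_j}{n}\ge Rp_j,
$$
where $e^4$ is the numerical constant and we used $h_{j+1}=\sqrt n\,h_j$. So $a_j$ does not increase. ∎

Equation (11) has two further consequences for $j<m$ and $s\le t\le t^*$.

**(F4)** We have $c_j(t)\ge\min\{c_j(s),\gamma\lambda_s\Delta_j\}\ge c_j(s)-\varepsilon_0$.

**(F5)** If $\lambda_s\Delta_{j+1}\ge1/2$ and $\tau(s,t)\ge6/\bar h_j$, then $c_j(t)\ge2Y$. Indeed, $\gamma\lambda_s\Delta_j\ge\gamma K/2\ge4Y$. So $(4Y-c_j)_+$ contracts by a factor $1-\chi_j$ at each step, and these $\chi_j$ sum to at least $1$.

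### Step 3: suppression is bounded

The *rise* of a sequence on an interval is the largest amount by which a later value exceeds an earlier one.

**Lemma 3.** *Let $1\le j<m$. If $a_{j-1}$ rises by at most $X\ge0$ on an interval in $[0,t^*]$, then $a_j$ rises by at most $R(2D+X+2)$ on that interval.*

*Proof.* Fix $s\le t$ in the interval. If level $j$ is never active in $[s,t)$, apply (F2). Otherwise let $u$ and $v$ be its first and last active times in $[s,t)$. By (F1) and (F2),
$$
a_j(t)-a_j(s)\le a_j(v)-a_j(u)+2\varepsilon_0.
$$
Since $a_j=R(z_j+L-c_j+a_{j-1})$, (F4) gives $a_j(v)-a_j(u)\le R(2D+\varepsilon_0+X)$. ∎

**Lemma 4.** *For all $j$ and all $t\le t^*$, $a_j(t)\le Y$.*

*Proof.* We use induction on $j$. The coordinate $a_0$ is nonincreasing, so the case $j=0$ is immediate.

Let $1\le j<m$, and let $s_0$ be the first time at which level $j$ is ripe. By Lemma 2(4), $a_j\le3$ up to time $\min\{s_0,t^*\}$. We may therefore assume $s_0<t^*$.

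We show that $a_{j-1}$ rises by at most $X=R(2D+3)+1$ on $[s_0,t^*]$. This is clear for $j=1$. For $j\ge2$, let $s_1$ be the first time with $\tau(s_0,s_1)\ge6/\bar h_{j-1}$, or $t^*$ if there is no such time before $t^*$.

- On $[s_0,s_1]$, the coordinate $a_{j-2}$ rises by at most $7R\Lambda n^{-3/8}\le1$. This follows from (F1), $\tau(s_0,s_1)\le7/\bar h_{j-1}$ and $h_{j-2}=n^{-3/8}\bar h_{j-1}$; for $j=2$ it does not rise at all. By Lemma 3, $a_{j-1}$ rises by at most $R(2D+3)$ there.
- On $[s_1,t^*)$, (F5) and the induction hypothesis give $z_{j-1}\ge-L+2Y-1-Y>D$. So level $j-1$ is inactive, and $a_{j-1}$ rises by at most $\varepsilon_0$ on $[s_1,t^*]$.

Applying Lemma 3 on $[s_0,t^*]$ now gives $a_j\le3+R(2D+X+2)\le D^6=Y$. ∎

### Step 4: there is no first violation

Let $i$ be a level that is unripe at $t^*$ and has $a_{i-1}(t^*)<-2$. It is unripe throughout $[0,t^*]$.

*The violation requires a long pause.* Let $s$ be the first time from which $a_{i-1}$ stays below $-1$ through time $t^*$. Then $a_{i-1}(s)\ge-1-\varepsilon_0$. Since $e_i\ge0$, (F3) gives
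$$
\lambda_s\Delta_i\ge z_i(s)+L\ge1/2.
$$
Between $s$ and $t^*$, the coordinate $a_{i-1}$ falls by at least $1/2$. By (F3),
$$
\tau(s,t^*)\ge\frac{n}{200Dh_i}. \tag{12}
$$
For $i=1$ this exceeds $1/h_1\ge n^{(m+1)/2}$, which is impossible. So $i=j+1$ for some $j\ge1$.

*The pause lifts level $j$.* The right side of (12) equals $\sqrt n/(200Dh_j)$, which is at least $6/\bar h_j$. By (F5), Lemma 2(3) and Lemma 4,
$$
z_j(t^*)\ge-L+2Y-1-Y>1.
$$
Let $v\le t^*$ be the first time with $z_j\ge1$, and let $u<v$ be the last earlier time with $z_j<0$. At each step in $[u,v)$ we have $|z_j|\le1$, so level $j$ is ripe by (F3). Hence $e_j\ge4D-L-1\ge6$ and $p_j\ge\eta_th_j$.

*Level $j$ suppresses level $j+1$.* At the same steps,
$$
q_j\le\eta_t\bar h_j\Lambda\le p_j/2,\qquad p_{j+1}\le100D\,\eta_th_j/\sqrt n\le p_j .
$$
By (10), $z_j$ increases by at most $3p_j$ per step. So the values of $p_j$ sum to at least $1/3$ over $[u,v)$. Since $u<t^*$ and level $j+1$ is unripe, $a_j(u)\ge-2$. Equation (9) then gives
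$$
a_j(v)\ge-2+(R-1)/3\ge3D .
$$

*The suppression persists.* Whenever $a_j\ge2D$ at a time up to $t^*$, (F3) gives $z_{j+1}<-D$, so level $j+1$ is inactive. By (F2), $a_j$ loses at most $\varepsilon_0$ in total over such steps. Therefore $a_j(t^*)\ge2D$.

This contradicts $a_j(t^*)=a_{i-1}(t^*)<-2$. The claim, and with it Theorem 2, follows. ∎
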